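\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\SP}{\mathcal{SP}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of Noise-Folding Damping and Support Stability in Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noise that enters a signal before compressive measurement can hide the positions of its large entries. Artina, Fornasier, and Peter showed that decoding with the regularized selective $p$-potential keeps the noise at its original level and misplaces few large entries. We derive their theorem from two chains of inequalities, with no intermediate stability theorem. The argument also improves the support estimate from a $p$-th power of the noise-to-gap ratio to its first power. Like the original proof, it takes the noise level $\eta$ below the threshold $r$. The original statement allows $\eta<r+\epsilon$. We show by an example that it is false in this generality, and prove that its noise and support estimates nevertheless remain valid. The same method shortens the analysis of iterative hard thresholding.

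\medskip
\noindent Keywords: noise folding, support identification, selective least $p$-powers, null space property.

\noindent Mathematics Subject Classification: 94A12, 65F22, 90C26.
\end{abstract}

\section{Introduction}

In compressive sensing, a vector $x\in\R^N$ with few significant entries is to be recovered from
\[
y=Ax,\qquad A\in\R^{m\times N},\qquad m\le N.
\]
When the other entries of $x$ are noise, the measurement process amplifies their variance by a factor of order $N/m$. This effect is called \emph{noise folding} \cite{AE,DLTB}. To study it deterministically, Artina, Fornasier, and Peter \cite{AFP} introduced, for $0<\eta<r$, $1\le k<m$, and $1\le p\le2$, the class
\[
\Ss^p_{\eta,k,r}:=\bigl\{x\in\R^N:\ \#S_r(x)\le k,\ \|x|_{S_r(x)^c}\|_p\le\eta\bigr\},
\qquad S_r(x):=\{i:|x_i|>r\}.
\]
Their main result \cite[Theorem 4]{AFP} concerns a decoder based on a smoothed truncated $p$-th power. It gives conditions under which the decoded vector lies in the same class as the signal, and it bounds the number of misplaced large entries. All our references to \cite{AFP} are to the extended technical report.

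Later work treated noise folding by multi-penalty regularization \cite{NP,GN}. Its guarantees concern other decoders, and we know of no proof of the theorem besides the original one. That proof has three stages. One comparison of potentials shows that the signal and the decoded vector have equally many large entries. A second comparison uses this equality to bound the decoded noise. Finally, a separate stability theorem \cite[Theorem 3]{AFP} counts the misplaced entries by passing from $\ell_p$ to $\ell_1$ and back.

We keep the basic ingredients of \cite{AFP}: the splitting of the potential into a count and a noise term, and the null space property on the union of two supports. The simplification comes from two observations. First, the noise bound does not depend on the equality of the counts. The excess count and the decoded noise are nonnegative terms of a single sum, and one inequality bounds both. Second, the exponent $p$ in the support estimate is an artifact of counting in $\ell_p$. Counting in $\ell_1$ takes one line and gives a stronger result.

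Section~\ref{sec:cs} fixes the notation, and Section~\ref{sec:main} contains the complete proof. The last two sections are complements on which that proof does not depend. Section~\ref{sec:range} treats the noise levels that are allowed by the statement in \cite{AFP} but not covered by its proof. Section~\ref{sec:iht} applies the same method to the second decoder of \cite{AFP}, iterative hard thresholding.

\section{Compressive sensing}\label{sec:cs}

We write $\F(y):=\{z\in\R^N:Az=y\}$ for the feasible set, $z|_\Lambda$ for the vector that agrees with $z$ on $\Lambda$ and vanishes elsewhere, and $S\Delta T$ for the symmetric difference of two sets. The assumption on the encoder is the following standard one; see \cite{CDD}.

\begin{definition}[Null Space Property]
The matrix $A$ has the \emph{$(K,\gamma)$-NSP} if
\[
\|h|_\Lambda\|_1\le\gamma\,\|h|_{\Lambda^c}\|_1
\qquad\text{whenever } h\in\ker A \text{ and } \#\Lambda\le K.
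\]
\end{definition}

Put $\kappa_p:=(N-k)^{1-1/p}$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\|z|_{\Lambda^c}\|_1\le\kappa_p\,\|z|_{\Lambda^c}\|_p\qquad\text{if }\#\Lambda\ge k.
\end{equation}

\section{Support identification}\label{sec:main}

\subsection{The regularized selective $p$-potential}

Fix $1\le p\le2$ and $0<\epsilon<r$, and abbreviate $a:=r-\epsilon$ and $R:=r+\epsilon$. The smoothing used in \cite{AFP} comes from \cite{AFS}.

\begin{definition}[Regularized selective $p$-potential]
Let $\pi$ be the polynomial of degree at most three with
\[
\pi(a)=a^p,\qquad \pi'(a)=pa^{p-1},\qquad \pi(R)=r^p,\qquad \pi'(R)=0.
\]
We set
\[
\SP(z):=\sum_{i=1}^N W(z_i),\qquad
W(t):=\begin{cases}|t|^p,&|t|<a,\\ \pi(|t|),&a\le|t|\le R,\\ r^p,&|t|>R.\end{cases}
\]
\end{definition}

We need only one property of the cubic. It is also used in \cite{AFP}, without proof, and we verify it for completeness.

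\begin{lemma}\label{lem:W}
$W(t)\le|t|^p$ for all $t\in\R$.
\end{lemma}

\begin{proof}
For $0\le\theta\le2$ let $E(\theta):=(a+\epsilon\theta)^p-a^p-pa^{p-1}\epsilon\theta$. Checking the four interpolation conditions gives
\[
\pi(a+\epsilon\theta)=a^p+pa^{p-1}\epsilon\bigl(\theta-\tfrac14\theta^2\bigr)+\tfrac14\theta^2(3-\theta)E(1).
\]
The derivative $E'$ is nonnegative and concave, so $E$ is nondecreasing and $E'(\theta s)\ge\theta E'(s)$ for $\theta,s\in[0,1]$. Integrating in $s$, we find
$E(\theta)\ge\min\{\theta^2,1\}E(1)\ge\frac14\theta^2(3-\theta)E(1)$ on $[0,2]$.
Hence $\pi(a+\epsilon\theta)\le(a+\epsilon\theta)^p$.
\end{proof}

\subsection{Noise damping and support stability}

\begin{theorem}\label{thm:main}
Let $A$ have the $(2k,\gamma)$-NSP and let $0<\eta<r$. Let $x\in\Ss^p_{\eta,k,R}$ and $y=Ax$, and assume that
\begin{equation}\label{eq:min}
\#S_R(x)\le\#S_R(z)\qquad\text{for all }z\in\F(y).
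\end{equation}
Suppose that $x^*\in\F(y)$ satisfies
\begin{equation}\label{eq:dec}
\SP(x^*)\le\SP(x)\qquad\text{and}\qquad |x_i^*|<r-\epsilon\quad\text{for all }i\notin S_R(x^*).
\end{equation}
Then $x^*\in\Ss^p_{\eta,k,R}$, and $d:=\#\bigl(S_R(x)\Delta S_R(x^*)\bigr)$ satisfies
\begin{equation}\label{eq:linear}
d\le\frac{2\gamma\kappa_p\eta}{r+\epsilon-\eta}.
\end{equation}
In particular,
\begin{equation}\label{eq:power}
d\le\frac{(2\gamma\kappa_p\eta)^p}{(r+\epsilon-\eta)^p}.
\end{equation}
\end{theorem}

\begin{proof}
Write $S=S_R(x)$ and $T=S_R(x^*)$. By \eqref{eq:dec} and Lemma~\ref{lem:W},
\begin{equation}\label{eq:one}
r^p(\#T-\#S)+\|x^*|_{T^c}\|_p^p=\SP(x^*)-r^p\,\#S\le\sum_{i\notin S}W(x_i)\le\eta^p.
\end{equation}
Both terms on the left are nonnegative by \eqref{eq:min}, so each is at most $\eta^p<r^p$. Thus $\#T=\#S\le k$ and $\|x^*|_{T^c}\|_p\le\eta$, which gives $x^*\in\Ss^p_{\eta,k,R}$.

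The vector $h=x-x^*\in\ker A$ therefore has entries of modulus at least $R-\eta$ on $S\Delta T$, and $\ell_p$-norm at most $2\eta$ off $S\cup T$. For any $\Lambda\supseteq S\cup T$ with $k\le\#\Lambda\le2k$, the NSP and \eqref{eq:holder} give
\begin{equation}\label{eq:two}
(R-\eta)\,d\le\|h|_\Lambda\|_1\le\gamma\,\|h|_{\Lambda^c}\|_1\le2\gamma\kappa_p\eta.
\end{equation}
This is \eqref{eq:linear}, and \eqref{eq:power} follows because $d\le d^p$ for integers $d\ge0$.
\end{proof}

\begin{remark}
We compare this statement with \cite[Theorem 4]{AFP}, whose conclusions are $x^*\in\Ss^p_{\eta,k,R}$ and \eqref{eq:power}.
\begin{enumerate}[(i)]
\item The statement in \cite{AFP} leaves $x^*\in\F(y)$ implicit and asks only for $\eta<r+\epsilon$. Its proof uses both feasibility and $\eta<r$, and neither can be omitted. Without feasibility, $x^*=0$ would satisfy \eqref{eq:dec} for every signal. For the noise level, see Example~\ref{ex}.
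\item The hypothesis $\gamma<1$ of \cite{AFP} is not needed, and \eqref{eq:min} is used only for $z=x^*$.
\item Since $\#S=\#T$, the number $d$ is even. Hence \eqref{eq:linear} yields exact identification, $S=T$, as soon as $R>\eta(1+\gamma\kappa_p)$. The corresponding condition in \cite[Theorem 3]{AFP} is $R>\eta(1+2\gamma\kappa_p)$.
\end{enumerate}
\end{remark}

\section{Noise levels above the threshold}\label{sec:range}

If $\eta\ge r$, the potential of the noise is at least that of one large entry. The decoded vector may then have too many large entries.

\begin{example}\label{ex}
Let $1<p\le2$, $r\le\eta<R$, and $k=1$. Put $\alpha=\eta n^{-1/p}$ and
\[
x=(2R,0,\alpha,\dots,\alpha),\qquad x^*=(2R,2R,0,\dots,0)\qquad\text{in }\R^{n+2}.
\]
Let $A\in\R^{(n+1)\times(n+2)}$ have kernel spanned by $x-x^*$. As $n\to\infty$ we have $\alpha\to0$ and $n\alpha\to\infty$. For large $n$, therefore, $\alpha<r-\epsilon$ and $A$ has the $(2,\gamma)$-NSP with
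\[
\gamma=\frac{2R+\alpha}{(n-1)\alpha}<1.
\]
Clearly $x\in\Ss^p_{\eta,1,R}$. Every feasible vector has first entry $2R$, so \eqref{eq:min} holds. Also $\SP(x^*)=2r^p\le r^p+\eta^p=\SP(x)$, so \eqref{eq:dec} holds. Yet $\#S_R(x^*)=2$, and $x^*\notin\Ss^p_{\eta,1,R}$.
\end{example}

The bound $\#S_R(x^*)\le k$ is the only assertion of \cite[Theorem 4]{AFP} that can fail in this range.

\begin{proposition}
In Theorem~\ref{thm:main}, replace $\eta<r$ by $r\le\eta<r+\epsilon$, and assume $\gamma<1$. Then $\|x^*|_{S_R(x^*)^c}\|_p\le\eta$, and \eqref{eq:power} holds.
\end{proposition}

\begin{proof}
We keep the notation above and put $U=S\cup T$, $j=\#T-\#S$, and $\nu=\|x^*|_{T^c}\|_p$. Inequality \eqref{eq:one} still holds and gives $\nu\le\eta$. If $\#U\le2k$, then \eqref{eq:two} applies unchanged. So assume $\#U>2k$. Since $\#U\le2k+j$, we have $j\ge1$.

Rescale so that $\eta=1$, and set $\rho=R-1$. Then
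\[
jr^p+\nu^p\le1,\qquad \tfrac12<r\le1,\qquad 0<\rho<2r-1,
\]
and we must show that $d^{1/p}\rho\le2\gamma\kappa_p$. List the numbers $|h_i|$, $i\in U$, as $b_1\ge b_2\ge\cdots$. The first $d$ of them are at least $\rho$. Let $\Lambda\subset U$ index the first $2k$, and let $\sigma=b_1+\dots+b_{2k}$.

\emph{Case $j=1$.} Here $S$ and $T$ are disjoint, $\#S=k$, and $d=2k+1$. Put $\lambda=R-\nu+\rho=2\rho+1-\nu$. The convex combination
$z=\bigl((R-\nu)x+\rho x^*\bigr)/\lambda$
is feasible, so by \eqref{eq:min} there is an index $i$ with $|z_i|>R$, necessarily in $U$. If $i\notin S$, then $\rho|h_i|/\lambda=|z_i-x_i|>\rho$. If $i\notin T$, then $(R-\nu)|h_i|/\lambda=|z_i-x_i^*|>R-\nu$. In both cases $b_1>\lambda$. Moreover,
\[
p(1-\nu)\ge1-\nu^p\ge r^p\ge r^2\ge2r-1>\rho,
\]
so $b_1>(2+1/p)\rho$. The NSP and $\gamma<1$ give $\sigma\le b_{2k+1}+2\gamma\kappa_p$. Therefore
\[
2\gamma\kappa_p\ge b_1+\dots+b_{2k-1}\ge(2k+1/p)\rho\ge(1+2k/p)\rho\ge d^{1/p}\rho,
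\]
where the last step is Bernoulli's inequality.

\emph{Case $j\ge2$.} Put $c=j^{-1/p}\in[r,1]$ and $\mu=R-c$. Then $\mu<r$ and $c\mu-\rho=(1-c)(1+c-R)\ge0$. As $d\le2k+j\le2kj$, it follows that
\begin{equation}\label{eq:mu}
d^{1/p}\rho\le2k\rho/c\le2k\mu\le2kr.
\end{equation}

We claim that also $d^{1/p}\rho\le\sigma$. This is clear if $d\le2k$. If $d>2k$, consider $w_i=\min\{|x_i|,|x_i^*|\}$ for $i\in S\Delta T$. When $S\subseteq T$, we have $d=j$ and $\sum w_i^p\le1$. Otherwise $d\ge j+2$ and $\sum w_i^p\le1+\nu^p\le2-j/4\le1+2/j$. Either way the mean of $w_i^p$ is at most $1/j$, so the mean of $w_i$ is at most $c$. The mean of $|h_i|$ over $S\Delta T$ is thus at least $\mu$. Hence $\sigma\ge2k\mu$, and the claim follows from \eqref{eq:mu}.

We finish by truncating the NSP at height $r$, in the spirit of \cite{GrN}. Write $h|_{\Lambda^c}=x|_{U^c}+(h|_{U\setminus\Lambda}-x^*|_{U^c})$. Since $\#(U\setminus\Lambda)\le j$, the NSP and \eqref{eq:holder} give
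\[
2k\,b_{2k+1}\le\sigma\le\gamma\kappa_p\Bigl(1+\bigl(jb_{2k+1}^p+\nu^p\bigr)^{1/p}\Bigr)
\le2\gamma\kappa_p\max\{1,b_{2k+1}/r\}.
\]
Consequently $2\gamma\kappa_p\ge\min\{\sigma,2kr\}\ge d^{1/p}\rho$.
\end{proof}

\section{Iterative hard thresholding}\label{sec:iht}

The second decoder of \cite{AFP} applies iterative hard thresholding \cite{BD} to the functional
\[
\mathcal J_0(z):=\|Az-y\|_2^2+\tau\,\#\supp(z).
\]
Its analysis in \cite[Theorem 5]{AFP} discards the residual when comparing values of $\mathcal J_0$, and later bounds it by a lemma of \cite{BD} on fixed points of the iteration. If both terms are kept, as in \eqref{eq:one}, neither that lemma nor the fixed point equation is needed. Comparing objective values is a standard approach to $\ell_0$-penalized regression; see \cite[Section 4.3]{ZZ} for related results on global minimizers.

\begin{theorem}\label{thm:iht}
Let $\|A\|\le1$ and $\delta<1$, and assume that $\|Av\|_2\ge(1-\delta)\|v\|_2$ for all $v$ with at most $2k$ nonzero entries. Let $x\in\Ss^p_{\eta,k,r}$, $y=Ax$, and $S=S_r(x)$, and suppose that
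\begin{equation}\label{eq:gap}
\tau>\eta^2,\qquad (1-\delta)r>\eta+\sqrt{\eta^2+\tau}.
\end{equation}
Then every $z$ with $\mathcal J_0(z)\le\mathcal J_0(x|_S)$ satisfies $\supp(z)=S$ and $\|z-x|_S\|_2\le2\eta/(1-\delta)$.
\end{theorem}

\begin{proof}
Let $T=\supp(z)$ and $s=\#(S\setminus T)$. Since $\|A(x|_S)-y\|_2\le\|x|_{S^c}\|_2\le\eta$, we have
\[
\tau(\#T-\#S)+\|Az-y\|_2^2\le\eta^2<\tau.
\]
Hence $\#T\le\#S\le k$ and $\|Az-y\|_2^2\le\eta^2+\tau s$. It follows that
\[
(1-\delta)r\sqrt s\le(1-\delta)\|z-x|_S\|_2\le\|A(z-x|_S)\|_2\le\eta+\sqrt{\eta^2+\tau s}.
\]
If $s\ge1$, division by $\sqrt s$ contradicts \eqref{eq:gap}. So $s=0$, which gives $T=S$ and the error bound.
\end{proof}

\begin{remark}
Theorem~\ref{thm:iht} contains \cite[Theorem 5]{AFP}. There, \eqref{eq:gap} is replaced by conditions equivalent to
\[
\tau>\eta^2,\qquad (1-\delta)(r-\sqrt\tau)>\eta+\sqrt\tau/\beta,
\]
where $\beta>0$ satisfies $\|A^Tw\|_\infty\ge\beta\|w\|_2$ for all $w\in\R^m$. At a vertex $w$ of the polytope $\{w:\|A^Tw\|_\infty\le1\}$, at least $m$ entries of $A^Tw$ have modulus one. Thus
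\[
1/\beta\ge\|w\|_2\ge\|A^Tw\|_2\ge\sqrt m\ge\sqrt2,
\]
and so $(1-\delta)(r-\sqrt\tau)>\eta+\sqrt{\eta^2+\tau}>2\eta$. This implies \eqref{eq:gap}, and our error bound yields the estimate $|x_i-z_i|<r-\sqrt\tau$, $i\in S$, asserted in \cite{AFP}.
\end{remark}

\end{document}
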